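# OPTIMAL EXPERIMENTS AND POSITIVE THEORIES OF PARTIALLY DEFINED BOOLEAN FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract**

An effect is known to be a positive (monotone) Boolean function of several factors, and some combinations of factors have been observed. Assuming that any combination can be tested without error, we determine exactly how many further sequential experiments are needed, in the worst case, to identify the function. For every set of observations, this is the largest size of a union of two antichains of undetermined points. It also equals the largest number of experiments needed merely to confirm a correctly guessed theory. We show further that the number of positive theories lies between $2^w$ and $3^w$, where $w$ is the width of the undetermined set. It is $2^{(1+o(1))w}$ when, for each fixed $k$, some $k$ antichains cover $(k-o(1))w$ undetermined points. Classical theorems of Hansel and Kleitman are the case of no observations.

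## 1. Introduction

Crama, Hammer and Ibaraki [5] modelled a list of observations of a cause-effect relationship as a partially defined Boolean function, and called its extensions *theories*. They wanted an overview of all the theories compatible with the data. They closed by asking for designs of experiments that eliminate the false theories quickly. We study both questions for positive theories, in which no factor ever inhibits the effect.

When nothing has been observed, the answers are classical. Hansel [10], matching a lower bound of Korobkov, proved that identifying a positive function of $n$ variables takes exactly $\binom{n}{\lfloor n/2\rfloor}+\binom{n}{\lfloor n/2\rfloor+1}$ experiments in the worst case. He also bounded the number of these functions by $3^w$, where $w=\binom{n}{\lfloor n/2\rfloor}$. Kleitman [11] showed that the number is $2^{(1+o(1))w}$. Both proofs use a special partition of the cube into symmetric chains.

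Observations destroy this symmetry: the points they leave undetermined can form any order-convex subset of the cube. The bounds we know of for this situation are those valid in all partially ordered sets. If $N$ theories remain, at least $\log_2N$ experiments are needed, and the central element theorem of Linial and Saks [15] shows that about $3.73\log_2N$ suffice. If $m$ points remain and their width is $w$, binary search along chains or random probing uses $O(w\log(1+m/w))$ experiments (see Tao [17]).

Our main result, theorem 3, gives the exact optimum for every set of observations, and characterizes the experiments with which an optimal design can begin. Throughout, every point of the cube may be tested, outcomes are free of error, and all experiments have the same cost. An optimal design can be carried out by bipartite matching once the undetermined points are listed (theorem 4). Hansel's counting bound also holds for every set of observations (theorem 5). Kleitman's estimate holds under a condition on the sizes of unions of antichains, and fails without any condition (theorem 6, its corollary and example 3).

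The proofs rest on properties of convex subsets of the cube. The closest earlier work is the theorem of Lehman and Ron [14] on disjoint chains, with its extensions in [1], [3] and [6]. The widths of convex sets are also the subject of the recent proof of the Daykin–Frankl conjecture [18]. We indicate borrowed ideas where they are used.

## 2. Observations and experiments

We begin with a small case.

**EXAMPLE 1**

A component can be exposed to six kinds of stress. Adding a stress never prevents a failure. Six trials have given the results in table 1.

Table 1

| Trial | $x_1$ | $x_2$ | $x_3$ | $x_4$ | $x_5$ | $x_6$ | Failure |
|---|---|---|---|---|---|---|---|
| 1 | 0 | 0 | 0 | 0 | 0 | 0 | 0 |
| 2 | 1 | 1 | 0 | 0 | 0 | 0 | 1 |
| 3 | 1 | 0 | 1 | 0 | 0 | 0 | 1 |
| 4 | 1 | 0 | 0 | 1 | 0 | 0 | 1 |
| 5 | 1 | 0 | 0 | 0 | 1 | 0 | 1 |
| 6 | 1 | 0 | 0 | 0 | 0 | 1 | 1 |

The outcome remains unknown for 32 combinations: stress 1 alone, and the nonempty combinations of stresses 2 to 6. How many more trials must be budgeted, and which should come first?

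Order $B^n=\{0,1\}^n$ componentwise, and measure distances by the number of differing coordinates. A *partially defined Boolean function* $f=(T,F)$ consists of two disjoint subsets of $B^n$. A *positive theory* of $f$ is a function $\psi:B^n\to\{0,1\}$ which is 1 on $T$, is 0 on $F$, and satisfies $\psi(X)\le\psi(Y)$ whenever $X\le Y$. We always assume that one exists, which means that no point of $T$ is below a point of $F$ (see [5], section 8.1). Let $N(f)$ be the number of positive theories.

The *undetermined set* of $f$ is
$$U(f)=\{X\in B^n:\ \text{no } Y\in T \text{ has } Y\le X,\ \text{and no } Y\in F\text{ has }X\le Y\}.$$
Restriction to $U(f)$ is a bijection from the positive theories onto the order-preserving 0-1 functions on $U(f)$.

A set $U\subseteq B^n$ is *convex* if $X\le Z\le Y$ and $X,Y\in U$ imply $Z\in U$. Clearly $U(f)$ is convex. Conversely, every convex $U$ is an undetermined set: put in $T$ the points outside $U$ that lie above a point of $U$, and put all other points outside $U$ in $F$.

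An *experiment* reveals the value of the true theory at a chosen point $X$. If $X$ is undetermined, both outcomes are possible. Outcome 1 removes from the undetermined set all points $Y\ge X$, and outcome 0 removes all points $Y\le X$. In either case a convex set remains. A *design* chooses experiments one at a time, in the light of earlier outcomes, until no point is undetermined. We denote by $q(f)$ the smallest worst-case number of experiments of a design.

A *$k$-family* is a set containing no chain of $k+1$ points, or equivalently a union of $k$ antichains. Let $d_k(U)$ be the largest size of a $k$-family in $U$. A $k$-family of this size is called *maximum*. The number $w(U)=d_1(U)$ is the *width*, and by Dilworth's theorem $U$ can be partitioned into $w(U)$ chains.

Every partition $\mathcal C$ of $U$ into chains satisfies
$$d_k(U)\le\sum_{C\in\mathcal C}\min(|C|,k).\tag{1}$$
Greene and Kleitman [9] proved that, for every finite partially ordered set and every $k$, some partition gives equality in (1). Such a partition is called *$k$-saturated*. Every maximum $k$-family contains exactly $\min(|C|,k)$ points of each of its chains $C$.

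Logarithms are to base 2.

## 3. Confirming a theory

Suppose that we have correctly guessed the theory $\psi$ and only wish to prove it. Let $c(\psi)$ be the least number of further observations that leave $\psi$ as the only positive theory. The experiments of any design provide such a proof, so
$$q(f)\ge\max_\psi c(\psi),\tag{2}$$
where $\psi$ ranges over the positive theories of $f$.

The *border* of $\psi$ consists of the minimal points of $\{X\in U(f):\psi(X)=1\}$ and the maximal points of $\{X\in U(f):\psi(X)=0\}$. It is a 2-family. The first part of the next lemma is standard.

**LEMMA 1**

(i) A set of further observations confirms $\psi$ if and only if it includes the border of $\psi$.

(ii) Every convex 2-family $S\subseteq U(f)$ is contained in the border of a positive theory.

*Proof*

(i) The values on the border determine all the others. Changing the value at a single border point gives another positive theory, so no border point can be omitted.

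(ii) Let $S_0$ be the set of minimal points of $S$, and let $S_1=S\setminus S_0$. Both are antichains. For $Z\in U(f)$, put $\psi(Z)=1$ exactly when $Z>X$ for some $X\in S_0$. This defines a positive theory, in which the points of $S_0$ are maximal false points and those of $S_1$ are true.

If some $Y\in S_1$ were not a minimal true point, we would have $X<Z<Y$ with $X\in S_0$. Convexity would put $Z$ in $S$, giving a chain of three points in $S$. □

## 4. Maximum families in convex sets

Call a convex set $K$ *tight* if its minimal points and its maximal points both form antichains of size $w(K)$. By Dilworth's theorem, this holds exactly when $K$ has a partition into chains, each running from a minimal point of $K$ to a maximal one.

In an arbitrary ordered set such chains may have any length. In the cube they cannot. The double count at the end of the following proof is in the spirit of Lehman and Ron [14], and slicing along a coordinate is a familiar device (compare [18]).

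**LEMMA 2**

A tight convex set $K\subseteq B^n$ contains no chain of three points.

*Proof*

We use induction on $n$, the case $n\le1$ being trivial. Fix a partition of $K$ into chains running from minimal to maximal points.

We first exclude chains of four points. Choose any coordinate, write it last, and consider the convex set
$$K'=\{X\in B^{n-1}:(X,0)\in K\text{ and }(X,1)\in K\}.$$
If $X\in K'$, and $(Y,0)\in K$ lies below $(X,0)$, then $(Y,0)\le(Y,1)\le(X,1)$ shows that $Y\in K'$. Hence $K'\times\{0\}$ is closed downwards in $K$. Each chain of the partition that meets it therefore starts at one of its minimal points. Thus $K'$ is covered by at most as many chains as it has minimal points, and these points form a maximum antichain of $K'$.

Symmetrically, $K'\times\{1\}$ is closed upwards in $K$, and the maximal points of $K'$ form a maximum antichain. So $K'$ is tight, and by induction it has no chain of three points.

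If $K$ had a chain of four points, it would contain a three-dimensional subcube. Choosing one of the free coordinates of this subcube, we would find a two-dimensional subcube in $K'$, which is impossible. So $K$ has no chain of four points.

Let $M$ be the set of points of $K$ that are neither minimal nor maximal. We must show that $M$ is empty. Each $Z\in M$ is the middle point of a three-point chain $Z^-<Z<Z^+$ of the partition, and different points of $M$ lie on different chains. Put $M^-=\{Z^-:Z\in M\}$ and $M^+=\{Z^+:Z\in M\}$. Let $a(Z)$ be the number of points of $M^-$ below $Z$, and $b(Z)$ the number of points of $M^+$ above $Z$.

Take $Z\in M$ and $Y\in M^+$ with $Y>Z$. Since $K$ is convex and has no chain of four points, both steps of $Z^-<Z<Y$ have length one. The fourth corner $Z^-+Y-Z$ of the square between $Z^-$ and $Y$ belongs to $M$. It differs from $Z$, and different choices of $Y$ give different corners. Hence $Z^-$ lies below at least $b(Z)+1$ points of $M$. Counting the comparable pairs in $M^-\times M$ gives
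$$\sum_{Z\in M}a(Z)\ \ge\ \sum_{Z\in M}b(Z)+|M|.$$
Reversing the order gives the same inequality with $a$ and $b$ exchanged. Adding the two yields $|M|=0$. □

**THEOREM 1**

For every $k$, every maximum $k$-family of a convex set $U\subseteq B^n$ is convex.

*Proof*

Let $S$ be a maximum $k$-family, and fix a $k$-saturated partition. Call its chains of more than $k$ points *long*. Every point of $U\setminus S$ is on a long chain, and a long chain $C$ meets $S$ in exactly $k$ points $s_1(C)<\dots<s_k(C)$. For long chains $C$ and $D$,
$$s_i(C)<s_j(D)\quad\text{implies}\quad i<j,\tag{3}$$
because $s_1(C),\dots,s_i(C),s_j(D),\dots,s_k(D)$ is then a chain in $S$.

Suppose that $X<Z<Y$, with $X,Y\in S$ and $Z\notin S$. Then $Z$ is on a long chain $C_0$. It is not below $s_1(C_0)$, since $X$ would then extend $S\cap C_0$ to a chain of $k+1$ points. Similarly it is not above $s_k(C_0)$. Therefore $s_j(C_0)<Z<s_{j+1}(C_0)$ for some $j$. Define
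$$K=\bigcup_{C\text{ long}}\{V\in C:\ s_j(C)\le V\le s_{j+1}(C)\}.$$

We claim that $K$ is convex. A point $V$ strictly between two points of $K$ belongs to $U$, and satisfies $s_j(C)<V<s_{j+1}(C')$ for some long chains $C,C'$. It is not in $S$, since otherwise
$$s_1(C),\dots,s_j(C),V,s_{j+1}(C'),\dots,s_k(C')$$
would be a chain of $k+1$ points in $S$. So $V$ lies on a long chain $D$. By (3), it is neither below $s_j(D)$ nor above $s_{j+1}(D)$. Hence $V\in K$.

Again by (3), each $s_j(C)$ is minimal in $K$ and each $s_{j+1}(C)$ is maximal. So $K$ is tight. It contains the chain $s_j(C_0)<Z<s_{j+1}(C_0)$, contrary to lemma 2. □

**LEMMA 3**

The union of all maximum antichains of a convex set $U\subseteq B^n$ is a 2-family.

*Proof*

Partition $U$ into $w(U)$ chains. Every maximum antichain meets each of them. On the chain $C$, let $l(C)$ and $h(C)$ be the lowest and the highest points that belong to a maximum antichain.

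The points $l(C)$ form an antichain. Indeed, if $l(C)<l(D)$, a maximum antichain through $l(C)$ could contain no point of $D$. Likewise the points $h(C)$ form an antichain.

The set of all $V$ with $l(C)\le V\le h(D)$ for some $C,D$ is convex and lies in $U$. These two antichains, both of size $w(U)$, are its sets of minimal and of maximal points. It is therefore tight. It contains every maximum antichain, so lemma 2 applies. □

A point of $U$ will be called *decisive* if it belongs to every maximum 2-family of $U$.

**THEOREM 2**

Every nonempty convex set $U\subseteq B^n$ has a decisive point.

*Proof*

Take a 2-saturated partition, with $m$ chains. The points of a chain of size one or two are decisive, so suppose that all chains are longer. Then $2m=d_2(U)\le2w(U)\le2m$. Every maximum 2-family is consequently a union of two maximum antichains, and so lies in the 2-family of lemma 3. Being maximum, it equals that 2-family. Hence the maximum 2-family is unique, and all its points are decisive. □

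## 5. Optimal designs

We can now show that, in the worst case, discovering a positive theory costs no more than confirming one.

**THEOREM 3**

For every partially defined Boolean function $f$ that has a positive theory,
$$q(f)=\max_\psi c(\psi)=d_2(U(f)).\tag{4}$$
A design that always tests a decisive point of the current undetermined set is optimal. If $U(f)$ is nonempty, the possible first experiments of optimal designs are exactly the decisive points of $U(f)$.

*Proof*

By theorem 1 and lemma 1, every maximum 2-family is the border of a positive theory. No border is larger, so $\max_\psi c(\psi)=d_2(U(f))$. By (2), $q(f)$ is at least this number.

As long as the undetermined set is nonempty, it has a decisive point by theorem 2. Testing that point removes it, whatever the outcome. No maximum 2-family survives intact, so $d_2$ drops by at least one. The remaining set is again convex. After at most $d_2(U(f))$ such experiments it is empty. This proves (4) and the optimality of the design.

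Finally, suppose that a design starts at a point $X$ outside some maximum 2-family $S$. If the true theory has border $S$, the design must test all of $S$ as well as $X$. It is then not optimal. □

Randomization does not help a design that must always be correct, since lemma 1(i) applies to each of its runs. When $T=F=\emptyset$, Erdős's theorem [7] says that two middle levels form a maximum 2-family of $B^n$, and (4) becomes Hansel's formula. By complementing variables, theorem 3 also covers unate theories whose inhibitive factors are specified in advance.

The first equality in (4) is easily lost when the model is changed.

**EXAMPLE 2**

Suppose that the only combinations that can occur or be tested form a chain of $m$ points. Two observations confirm any theory on this chain, but finding it takes $\lceil\log(m+1)\rceil$ experiments.

Suppose instead that all of $B^3$ is available and undetermined, that testing $000$ or $111$ costs 3, and that every other test costs 1. Every border then costs at most 6. After any first experiment, however, one of the outcomes leaves the two lowest levels or the two highest levels undetermined. These form a border of cost 6, so every design costs at least 7 in the worst case.

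## 6. Computing a design

Write $X\prec Y$ when $X<Y$ and the two points are at distance at least two. This is a partial order. On a convex set $U$, its antichains are exactly the convex 2-families.

Let $\nu(U)$ be the largest number of pairs $X\prec Y$ in $U$ having distinct lower ends and distinct upper ends. This is a bipartite matching number. Theorems 1 and 3, with the matching form of Dilworth's theorem, give
$$q(f)=|U(f)|-\nu(U(f)).\tag{5}$$
Thus $\nu$ counts the experiments that positivity allows us to save.

**EXAMPLE 1** (continued)

Stress 1 alone, together with the 20 combinations of two or three of the other stresses, is a 2-family of size 21. Among the combinations of stresses 2 to 6, we can match the five singletons to triples, five pairs to the five quadruples, and one triple to the full set. So $\nu\ge11$, and $q(f)=32-11=21$. No two levels of $U(f)$ contain that many points. Starting with stress 2 alone would be a mistake, since this point is not decisive.

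The *duality problem* asks whether a positive disjunctive form and a positive conjunctive form define the same function. It is equivalent to deciding whether $U(f)$ is empty. Its connection with identification was studied by Bioch and Ibaraki [2]. Fredman and Khachiyan [8] solve it in time $m^{o(\log m)}$ on inputs of size $m$.

**THEOREM 4**

Given a list of $U(f)$, one can compute $q(f)$ and carry out an optimal design in polynomial time. Given only $T$ and $F$, this can be done in time $m^{o(\log m)}$, where $m=n+|T|+|F|+q(f)$. Time polynomial in $m$ is possible if and only if the duality problem is solvable in polynomial time.

*Proof*

By theorem 1, a point is decisive exactly when deleting it lowers the width of the order $\prec$. This can be checked by bipartite matching. Together with (5), this proves the first assertion.

We have $|U(f)|\le(n+1)q(f)$, since each level is an antichain. To list $U(f)$, join its points at distance one, and maintain a union $L$ of components of this graph. By convexity, comparable points lie in the same component. Hence $(T\cup L,F)$ has undetermined set $U(f)\setminus L$. Fixing the variables one at a time, $n+1$ duality tests either find a point of this set or show that it is empty. The component of a new point is then explored directly. Altogether we use polynomially many duality tests of polynomial size.

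Conversely, an algorithm with a time bound polynomial in $m$ decides whether $q(f)=0$: run it for the time allowed when $q(f)=0$. This solves the duality problem. □

## 7. The number of positive theories

In this section $w$ and $d_k$ refer to $U(f)$.

**THEOREM 5**

Every partially defined Boolean function $f$ that has a positive theory satisfies
$$2^w\le N(f)\le3^w\qquad\text{and}\qquad\log N(f)\le q(f)\le2\log N(f).$$

*Proof*

Any assignment of values on an antichain of $U(f)$ extends to a positive theory, so $N(f)\ge2^w$. Hence $q(f)=d_2\le2w\le2\log N(f)$. A design with $q(f)$ experiments has at most $2^{q(f)}$ outcomes, so $\log N(f)\le q(f)$.

We prove $N(f)\le3^w$ by induction on $w$. The case $w=0$ is clear. Otherwise take one chain of a partition of $U(f)$ into $w$ chains. By lemma 3, at most two of its points belong to maximum antichains, and every maximum antichain contains one of them. A positive theory can assign values to these points in at most three ways. Each assignment leaves an undetermined set of width at most $w-1$. □

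For a finer estimate, define
$$\beta_k=k\,d_k-(k-1)\,d_{k+1}.$$
Then $\beta_1=w$, and subtracting consecutive terms gives
$$\beta_k=w+\sum_{j=2}^k(j-1)(2d_j-d_{j-1}-d_{j+1}).\tag{6}$$

**THEOREM 6**

There is an absolute constant $\gamma$ such that, for every $f$ that has a positive theory and every $k\ge2$,
$$\log N(f)\le\beta_k+\gamma\,w\,\frac{\log k}{\sqrt k}.$$

The proof combines theorems 1 and 3 with an entropy argument, and is deferred to the appendix. The bound does not involve the number of variables.

**COROLLARY**

Consider a sequence of partially defined functions with positive theories and nonempty undetermined sets. If $2d_k-d_{k-1}-d_{k+1}=o(w)$ for every fixed $k\ge2$, then $N(f)=2^{(1+o(1))w}$. This holds in particular if $d_k=(k-o(1))w$ for every fixed $k$, and in that case $q(f)=(2-o(1))\log N(f)$.

*Proof*

By (6), $\beta_k=(1+o(1))w$ for each fixed $k$. Apply theorem 6 and then let $k$ grow. The lower bound on $N(f)$ is in theorem 5, and the last assertion follows from (4). □

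With no observations, the $k$ middle levels give $d_k=(k-o(1))w$, and we recover Kleitman's theorem. In that special case sharper error terms are known [12].

**EXAMPLE 3**

Let $A$ be an antichain of size $w$. If $U(f)=A$, then $N(f)=2^w$ and $q(f)=w$. If $U(f)=A\times\{0,1\}$, then $N(f)=3^w$ and $2d_2-d_1-d_3=w$, so the hypothesis of the corollary cannot be dropped. These two cases and the full cube show that none of the constants in theorem 5 can be improved.

## 8. Conclusions

For positive theories, with unrestricted and error-free experiments of equal cost, the worst-case design problem raised in [5] has an exact solution at every stage of an investigation. One matching computation on the undetermined set tells how much work remains. The decisive points tell what to test next, and a border of the same size proves that no design can do better.

Two questions remain. Hansel's design examines chains in an order fixed in advance, whereas ours recomputes its choice after every outcome. We do not know whether every convex set has a fixed order of its points such that testing the first undetermined point is optimal. Also, the condition in the corollary is only a sufficient one. It would be interesting to know whether $d_3=(3-o(1))w$ already implies its estimate of $N(f)$.

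## Appendix

An *edge* is a pair $X<Y$ at distance one, with *tail* $X$ and *head* $Y$. Let $E(S)$ be the set of edges with both ends in $S$. A chain is *skipless* if its consecutive points form edges.

We use the following theorem of Bastide, Groenland, Jacob and Johnston [1]: a union of $m$ chains of $B^n$ is contained in a union of at most $m$ disjoint skipless chains. In particular, a convex set covered by $m$ chains has a partition into at most $m$ skipless chains (see also [6]).

Our first lemma spreads a matching over many edges. It is a one-step version, with a factor 3 lost, of a routing statement conjectured by Chakrabarty and Seshadhri [3]. Entropy along maximum-entropy paths was studied by Samson [16], and the comparison of exchangeable coordinates resembles the argument of Chao and Yu [4].

**LEMMA 4**

Let $A\subseteq B^n$ consist of points with $t$ ones, and let $r\ge1$. Suppose that an injective map $\varphi$ sends each $X\in A$ to a point $\varphi(X)>X$ with $t+r$ ones. Let $M$ be the set of points $Y$ with $t+1$ ones such that $X<Y\le\varphi(X')$ for some $X,X'\in A$. Then the edges from $A$ to $M$ can be given weights in $[0,3/r]$, with sum 1 at every point of $A$ and sum at most 1 at every point of $M$.

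*Proof*

For $A'\subseteq A$, let $\delta_{A'}(Y)$ be the number of points of $A'$ below $Y$. By the max-flow min-cut theorem, it suffices to prove that, for every $A'$,
$$\sum_{Y\in M}\min\{1,\,3\delta_{A'}(Y)/r\}\ge|A'|.\tag{7}$$
The hypothesis passes to subsets of $A$, with $M$ replaced by a subset. We may therefore take $A'=A\ne\emptyset$. Write $\delta=\delta_A$, and let $g(Y)$ denote the summand in (7).

Consider the distributions of skipless chains $Z_0<Z_1<\dots<Z_r$ for which $Z_0$ is uniform on $A$ and $Z_r$ is uniform on $\varphi(A)$. They form a nonempty compact convex set. Take its member of largest entropy, which is unique by strict concavity. Let $I_j$ be the coordinate changed in step $j$. Uniqueness has two consequences.

(a) The sequence $Z_0,\dots,Z_r$ is Markov. Indeed, the Markov chain with the same laws of consecutive pairs is admissible and has at least the same entropy.

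(b) The law of $(Z_0,I_1,\dots,I_r)$ is invariant under permutations of $I_1,\dots,I_r$. Indeed, these preserve the entropy and both endpoints.

With $H$ denoting entropy, put $u_j=H(I_j\mid Z_{j-1})$ and $v_j=H(I_j\mid Z_j)$. Then $H(Z_j)-H(Z_{j-1})=u_j-v_j$, so
$$\sum_{j=1}^r(u_j-v_j)=0.\tag{8}$$
By (a) and (b),
$$u_j=H(I_j\mid Z_0,\dots,Z_{j-1})\le H(I_j\mid Z_0)=u_1.\tag{9}$$

Also $v_j=H(I_1\mid Z_j)$ by (b), and $v_1=H(I_1\mid Z_1,Z_j)$ by (a). So $v_j-v_1$ is the expected relative entropy of the law $P$ of $I_1$ given $(Z_1,Z_j)$ with respect to the law $Q$ of $I_1$ given $Z_j$.

Given $Z_j$, the coordinates $I_1,\dots,I_j$ are distinct and identically distributed. Hence $Q$ gives each coordinate probability at most $1/j$. The support of $P$ has at most $\delta(Z_1)$ elements. The relative entropy is at least $-\log Q(\operatorname{supp}P)$, so
$$v_j-v_1\ge\mathbb E\max\{0,\log(j/\delta(Z_1))\}.\tag{10}$$

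Combining (8)–(10) with $r!\ge(r/3)^r$, we get
$$H(Z_1)-\log|A|=u_1-v_1\ \ge\ \frac1r\,\mathbb E\sum_{j=1}^r\max\Big\{0,\log\frac j{\delta(Z_1)}\Big\}\ \ge\ -\mathbb E\log g(Z_1).$$
Since $Z_1\in M$, Jensen's inequality gives $H(Z_1)+\mathbb E\log g(Z_1)\le\log\sum_{Y\in M}g(Y)$. This proves (7). □

**LEMMA 5**

Let $U\subseteq B^n$ be convex, let $k\ge2$, and compute $\beta_k$ from $U$. Every convex set $S\subseteq U$ satisfies
$$|S|\le\beta_k+\frac6k\,|E(S)|.$$

*Proof*

Take a maximum $k$-family $W$ and a $k$-saturated partition, with $\ell$ long chains. Write $s_1(C)<\dots<s_k(C)$ for the points of $W$ on a long chain $C$, so that (3) holds. Applying (1) with $k+1$ gives $\ell\ge d_{k+1}-d_k$. The other chains contain $d_k-k\ell$ points in all.

By theorem 1, $W$ is convex. Hence
$$\text{comparable points of }W\text{ are at distance at most }k-1.\tag{11}$$
In particular, $s_1(C),\dots,s_k(C)$ is skipless.

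We next make the long chains entirely skipless. Let $L$ be the union of their lower parts $\{X\in C:X\le s_1(C)\}$. A point of $U$ strictly below some $s_1(C)$ is outside $W$, so it lies on a long chain $D$. By (3), it lies below $s_1(D)$. Thus $L$ is closed downwards in $U$, and is convex. Partition $L$ into at most $\ell$ skipless chains. The $\ell$ points $s_1(C)$ are maximal in $L$, so they are the tops of these chains. Substitute the new chains for the old lower parts, and treat the upper parts in the same way. We still call the resulting $\ell$ chains long.

Put $r=\lceil k/2\rceil$. Let $V^-$ consist of the points strictly below $s_r(C)$ on each long chain $C$, and $V^+$ of those strictly above it. Then
$$|U|-|V^-|-|V^+|=d_k-(k-1)\ell\le\beta_k.\tag{12}$$

Apply lemma 4 to each level of $V^-$, with $\varphi$ moving a point $r$ steps up its chain. This is possible because $2r-1\le k$. We obtain weights of at most $6/k$ on edges of $U$ with tails in $V^-$. Their sum is 1 at each point of $V^-$ as a tail, and at most 1 at each head.

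No head $Y$ of these edges belongs to $V^+$. Indeed, $Y$ is at distance $r-1$ below a point $\varphi(X')\le s_{2r-1}(C)$, and hence at distance at least $k-r$ below $s_k(C)$. A point of $V^+$ is at distance at least $r$ above some $s_1(D)$. Together these would contradict (11).

Similarly, apply lemma 4 with the order reversed to each level of $V^+$, moving points $r$ steps down their chains. We obtain weights of at most $6/k$ on edges with heads in $V^+$, with sum 1 at each head and at most 1 at each tail. Each tail is at distance at least $r-1$ above some $s_1(D)$. A point of $V^-$ is at distance at least $k-r+1$ below some $s_k(C)$. By (11), no tail belongs to $V^-$.

The two systems of edges therefore have no common tail and no common head. Together they form a fractional matching of total weight $|V^-|+|V^+|$ in the bipartite graph of tails and heads. It is thus the average of a random matching $R$, which contains each edge with probability at most $6/k$.

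The edges of $R$ divide $U$ into $|U|-|R|$ chains. The convex set $S$ meets each chain in consecutive points, so
$$|S|-|R\cap E(S)|\le|U|-|R|.$$
Taking expectations and using (12) completes the proof. □

**PROOF OF THEOREM 6**

We may assume $w\ge1$. We describe a design in three phases and count its possible sequences of outcomes. Different theories give different sequences. The second phase follows the counting method of Kleitman and Winston [13].

Let $V$ be the current undetermined set, and $h$ the size of its longest chain. Then $|V|\le hw$, and $h$ never increases. Put $h_0=\lceil\log k\rceil$ and $\Delta=h_0\sqrt k$.

*Phase 1.* While $h>h_0$, choose a subcube of dimension $h-1$ in $V$ and test a point on a middle level of it. Either outcome removes at least $2^{h/2-1}$ points. The number of experiments in this phase is therefore at most
$$\sum_{h>h_0}hw\,2^{1-h/2}=O(w\log k/\sqrt k).$$
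This also bounds the logarithm of its number of outcome sequences.

*Phase 2.* Now $|V|\le m=h_0w$. While some point is the tail of at least $\Delta$ edges of $V$, test it. There are at most $m$ such experiments, and at most $m/\Delta$ of them have outcome 1. The outcome sequences of this phase remain distinct when padded with zeros to length $m$, since none is a prefix of another. Their number is at most
$$\sum_{j\le m/\Delta}\binom mj\le\Delta^{m/\Delta}(1+1/\Delta)^m\le(3\Delta)^{w/\sqrt k}.$$
Its logarithm is again $O(w\log k/\sqrt k)$.

*Phase 3.* Let $S$ be a maximum 2-family of the remaining set $V$. It is convex by theorem 1. The tails of its edges form an antichain, so $|E(S)|\le\Delta w$. Lemma 5, applied in $U(f)$, gives
$$d_2(V)=|S|\le\beta_k+6wh_0/\sqrt k.$$
By theorem 3 we can finish with this many experiments.

Multiplying the bounds on the numbers of outcome sequences in the three phases proves the theorem. □
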